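\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,times}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cP}{{\cal P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\noindent{\bf Proof.}\ }
\newcommand{\ep}{\hfill $\Box$\medskip}
\newcommand{\sep}{\par\noindent\rule{\linewidth}{0.3mm}\par}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Optimal Rate Sampling over Steep Doppler-Limited Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Rate Adaptation (RA) mechanism can learn the channel by sampling, that is, from the successes and failures of its own packets, or it can spend airtime on measurements. We compare the fundamental limits of these two approaches on a single link. The signal-to-noise ratio (SNR) is a bounded band-limited function of time with known bandwidth, and the channel is steep: a packet is received exactly when the SNR supports its rate. There are $n\to\infty$ slots per Nyquist interval, and at least $n^2$ rates with evenly spaced SNR thresholds. We show that the smallest worst-case regret that sampling can sustain on every window of a long fixed length is exactly two packets per Nyquist interval. With pilots that cost one slot and return the exact SNR, it is exactly one. If regret is only averaged over the long run, the limit with pilots is still one, and we place that of sampling between one and two. The throughput loss per slot is thus of order $1/n$, against about $1/\sqrt n$ for an SNR that is only known to be Lipschitz. The constant two comes from a sharp trade-off. With a continuum of rates, a transmitter that loses $m>1$ packets per Nyquist interval on every long window can follow the SNR within $n^{-d}$ for every $d<m-1$, and for no $d>m-1$.
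\end{abstract}

\section{Introduction}

A wireless transmitter has to match its rate to a channel that it does not observe and that keeps changing. Sampling mechanisms do so using acknowledgements only. They need no signalling, but they discover that a rate is too high by losing a packet. Measurement-based mechanisms obtain much richer feedback, and pay for it in airtime. Combes, Proutiere, Yun, Ok and Yi \cite{ors} set out to determine how well sampling can perform, and whether it remains a sensible choice when the number of rates is large.

For stationary channels they gave a regret lower bound and an algorithm, ORS, that matches it. For channels whose success probabilities drift by at most $\sigma$ per slot, they gave an upper bound of order $\sigma^{1/4}\log(1/\sigma)$ on the regret per slot, under unimodality and separation assumptions, and no matching lower bound. Yet it is on a changing channel that the choice between sampling and measuring matters, since both then have to be paid for again and again.

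In this paper we quantify both costs for steep channels, in which a packet goes through if and only if the SNR reaches the threshold of its rate. This is an idealisation of the steep scenario of \cite{bicket,ors}. It is not a special case of the Lipschitz model of \cite{ors}, because success probabilities jump between 0 and 1. If the SNR is only known to move by at most $\sigma$ per slot, the optimal regret per slot is $\sqrt\sigma$ up to logarithmic factors \cite{moving}. Fading has more structure than this. In the usual multipath model it is a superposition of bounded Doppler shifts \cite{clarke}, so the SNR is band-limited. We assume that the SNR is bounded and that its bandwidth is known, and we make no statistical assumption about it. We denote by $n$ the number of slots per Nyquist interval, so that $\sigma$ is of order $1/n$.

We prove a sampling theorem for rate adaptation. When $n\to\infty$ and at least $n^2$ rates are available, the best regret that sampling can guarantee on every long window is {\it two packets per Nyquist interval}. With perfect measurements it is {\it one}. If $f_D$ is the maximum Doppler shift, these costs are $8f_D$ and $4f_D$ slots per second, however short the slots and however many the rates. When regret is only averaged over the long run, we prove that sampling costs between one and two packets per Nyquist interval, and we do not determine the constant.

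The constant two can be explained as follows. Suppose that the transmitter predicts the SNR within $\delta$. By raising its rate slowly through the range of uncertainty until a packet is lost, it learns one value of the SNR within about $\delta/n$. From $m$ values per Nyquist interval, each with error $\eps$, a band-limited function can be predicted within about $\eps^{1-1/m}$. The loop closes at $\delta=n^{-(m-1)}$. The safety margin then costs about $n^{2-m}$ packets per Nyquist interval, which is negligible when $m>2$.

The converse is the harder part. The time of a loss conveys at most about $\log n$ nats, and tracking within $1/n$ requires about $\log n$ nats per Nyquist interval. This count only gives the constant one. We show that the first loss per Nyquist interval does not help to meet the requirement: all that it conveys can be charged to details of the SNR that lie below the tracking accuracy.

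\medskip\noindent
{\bf Contributions and paper organisation.} Section \ref{sec:rel} discusses related work, and Section \ref{sec:model} defines steep band-limited channels and the two notions of regret.
\begin{enumerate}
\item In Section \ref{sec:low} we show that a sampling algorithm that tracks the SNR within $n^{-d}$ needs $1+d$ losses per Nyquist interval on some windows. With at least $n$ rates, we obtain the lower bound two on the regret sustained over windows. We also obtain the lower bound one on the average regret, even when pilots are allowed.
\item In Section \ref{sec:alg} we present NRS (Nyquist Ramp Sampling), which attains this trade-off when rates are fine enough. With at least $n^2$ rates, NRS and its pilot-based variant match the two lower bounds.
\item In Section \ref{sec:ext} we extend the guarantees of NRS to channels that are only approximately steep or approximately band-limited, and to smaller sets of rates. These are upper bounds only.
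\end{enumerate}

\section{Related work}\label{sec:rel}

\subsection{RA mechanisms}

{\bf Sampling-based mechanisms.} ARF \cite{arf} and SampleRate \cite{bicket} probe other rates according to fixed rules, and ORS \cite{ors} treats rate selection as a unimodal bandit problem. Aggarwal, Schniter and Koksal \cite{aggarwal} consider acknowledgement-driven adaptation over Markov fading, and compare a greedy rule numerically with a genie-aided bound. Maggi et al.\ \cite{maggi} track the channel from limited feedback by online convex optimisation.

\medskip\noindent
{\bf Measurement-based mechanisms.} In RBAR \cite{rbar}, control packets probe the channel and the receiver reports back. Our pilots are an ideal version of such an exchange: they take one slot and return a real number without error.

\subsection{Bandit and pricing problems}

For bandits with noisy rewards, minimax rates are known under Lipschitz drift \cite{slow} and under H\"older-smooth drift \cite{jia,suk}.

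A steep channel has the feedback and the loss of posted pricing, with the SNR as the value of the buyer. For a constant value and $n$ rounds, the optimal regret is of order $\log\log n$ \cite{kl}; see \cite{karp} for a similar problem in congestion control. The idea of searching upwards in steps that become finer after each failure comes from these works. The closest result to ours is that of Paes Leme, Sivan, Teng and Worah \cite{moving}. For a value that moves by at most $\sigma$ per round, they obtain the loss $\tilde\Theta(\sqrt\sigma)$ per round, and $\tilde\Theta(\sigma^{2/3})$ if it is also a martingale. On our channels, their first guarantee reads $\tilde O(\sqrt n)$ per Nyquist interval.

Liu, Paes Leme and Schneider \cite{lls} show that pricing with $D$ unknown linear parameters has regret $O(D\log\log n+D\log D)$, and that the first term is necessary. A band-limited function has one degree of freedom per Nyquist interval, so one might expect a cost of order $\log\log n$ per interval. We show that the cost is bounded.

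\subsection{Band-limited signals}

Our lower bound with pilots is a form of the necessity of the Nyquist density \cite{landau}. For regularly spaced samples in white noise, the prediction exponent $1-1/m$ follows from Szeg\H{o}'s formula, and it plays a central role in Lapidoth's study of fading channels \cite{lapidoth}. We need a worst-case version for irregular samples. Encoding a band-limited signal by the times at which it crosses a fixed dither function goes back to Bar-David \cite{bardavid}, and was developed by Cvetkovi\'c, Daubechies and Logan \cite{cdl}. There, reconstruction may use future crossings. Here it must be causal, and the amplitude of the dither is itself a cost. We are not aware of an earlier form of the trade-off $m=1+d$ or of its converse.

\section{Models and Objectives}\label{sec:model}

We consider a single link. The unit of time is the Nyquist interval of the SNR, and slots start at the times $t=0,1/n,2/n,\ldots$ The SNR at time $t$, normalised to lie in $[0,1]$, is denoted by $f(t)$.

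A rate is identified with the SNR threshold $q$ that it requires. The set of thresholds is $Q=\{0,1/K,\ldots,1\}$, or $Q=[0,1]$ if $K=\infty$. We write $[y]$ for the largest element of $Q$ that does not exceed $\max(y,0)$. The rate with threshold $q$ is $r(q)$, where $r:[0,1]\to[0,1]$ satisfies $r(1)=1$ and
$$
a_1(x-y)\le r(x)-r(y)\le a_2(x-y)\qquad (x\ge y)
$$
for some constants $a_1,a_2>0$. Examples are the Shannon rate $r(q)=\log(1+cq)/\log(1+c)$, and $r(q)=q$, which gives posted pricing.

\subsection{Channel model}

In slot $t$ the transmitter selects $q(t)\in Q$. It then learns whether the packet was received ($X(t)=1$) or lost ($X(t)=0$).

\begin{assumption}[Steep channel]\label{as:steep}
$X(t)=1$ if and only if $q(t)\le f(t)$.
\end{assumption}

\subsection{Structural property}

If the channel gain is a sum of paths with Doppler shifts in $[-f_D,f_D]$, its squared modulus has frequencies in $[-2f_D,2f_D]$. The Nyquist interval of the SNR is then $1/(4f_D)$ seconds. In our units, this leads to the Bernstein class $\cB$ of entire functions of exponential type at most $\pi$ that are real and bounded by 1 in absolute value on $\RR$.

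\begin{assumption}[Doppler limit]\label{as:band}
$f\in\cF$, where $\cF=\{f\in\cB: f\ge0\hbox{ on }\RR\}$.
\end{assumption}

The difference of two elements of $\cF$ belongs to $\cB$. Both assumptions are in force everywhere, except that Section \ref{sec:ext} relaxes the first.

\subsection{Objective}

Let $\Pi$ be the set of sampling algorithms. They may be randomised, and they choose $q(t)$ from the past outcomes. Let $\Pi'\supset\Pi$ be the set of algorithms that may also, in any slot, send a {\it pilot} instead of data. A pilot reveals $f(t)$ exactly and carries no data, so we set $X(t)=0$ in that slot.

The regret on a time interval $I$ is measured against the best available rate in each slot:
$$
R(I)=\sum_{{\rm slots}\ t\in I}\Big(r([f(t)])-r(q(t))X(t)\Big).
$$
Its unit is one packet at the highest rate. For an algorithm $\cA$ and an integer $\ell\ge1$, we define the {\it average regret} and the {\it sustained regret} by
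$$
\bar\rho(\cA)=\limsup_{T\to\infty}\ \sup_{f\in\cF}\frac{\EE R([0,T))}{T},\qquad
\rho_\ell(\cA)=\lim_{T_0\to\infty}\ \sup_{f\in\cF}\EE\Big[\sup_{s\ge T_0}\frac{R([s,s+\ell))}{\ell}\Big].
$$
Both are in packets per Nyquist interval, and $\bar\rho\le\rho_\ell$. The sustained regret is the guarantee that holds on every window of length $\ell$ after an initial learning phase, in the spirit of adaptive regret \cite{hazan}. We let $n\to\infty$ with $\ell$ fixed, and $K$ may depend on $n$.

\section{Lower bounds on regret}\label{sec:low}

\subsection{Sampling algorithms}

The first result bounds the accuracy that a given number of losses can buy. It holds for every $K$.

\begin{theorem}\label{th:trade}
Fix $m,d>0$ and an integer $\ell\ge1$. Suppose that for arbitrarily large $n$ there are an algorithm in $\Pi$ and a time $T_0$ with the following property. For every $f\in\cF$, almost surely, after time $T_0$ we have $|q(t)-f(t)|\le n^{-d}$ in every slot, and at most $m\ell$ packets are lost in every interval $[s,s+\ell)$. Then $m\ge1+d$.
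\end{theorem}

The second result assumes nothing about the algorithm. We call $I_w=[w\ell,(w+1)\ell)$ the window of index $w\ge0$.

\begin{theorem}\label{th:low}
Let $K\ge n$. Fix $\ell\ge1$ and $\alpha\in(0,1)$. For all large $n$ and all large multiples $T$ of $\ell$, there is a distribution on $\cF$ under which every algorithm in $\Pi$ satisfies
\begin{equation}\label{eq:low}
\PP\Big[\sum_{w<T/\ell}\max\big(R(I_w),\ell\big)\le(2-\alpha)T\Big]\le n^{-\alpha T/10}.
\end{equation}
As a consequence, for every $\ell\ge1$:
$$
\liminf_{n\to\infty}\ \inf_{\cA\in\Pi}\rho_\ell(\cA)\ge2 .
$$
\end{theorem}

Both theorems are proved in Appendix \ref{app:low}. The proof bounds the volume of the set of channels on which an algorithm does well. It has to handle losses that are arbitrarily clustered in time, and that locate the SNR with very different precisions.

\subsection{The value of measurements}

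The next theorem, proved in Appendix \ref{app:pilot}, limits what can be gained from pilots. It covers algorithms that combine pilots with acknowledgements, and in particular those of $\Pi$.

\begin{theorem}\label{th:pilot}
If $K\ge n$, then $\displaystyle\liminf_{n\to\infty}\ \inf_{\cA\in\Pi'}\bar\rho(\cA)\ge1$.
\end{theorem}

\section{Asymptotically Optimal Rate Selection algorithm}\label{sec:alg}

\subsection{Prediction from irregular samples}

The times at which packets are lost depend on the channel, so the algorithm has to predict from irregular samples. The following lemma is proved in Appendix \ref{app:pred}.

\begin{lemma}\label{lem:pred}
Let $m>1$ and $0<\omega<1-1/m$. There is a constant $B=B(m,\omega)\ge\pi$ with the following property. Let $\eps\in(0,1]$, let $M\ge B\log(2/\eps)$ be an integer, and let $t_j\in[j/m,(j+\frac12)/m]$ for $j=-M,\ldots,-1$. If $h\in\cB$ and $|h(t_j)|\le2\eps$ for all these $j$, then $|h|\le B\eps^\omega$ and $|h'|\le B\eps^\omega$ on $[0,1/m]$.
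\end{lemma}

\subsection{NRS algorithm}

NRS has two parameters, $m>1$ and $d\in(0,m-1)$. Let $\omega=d/(1+d)$, which is less than $1-1/m$, and let $B=B(m,\omega)$. Define
$$
\xi=1/K,\qquad M=\lceil B\log(2n^{1+d})\rceil,\qquad \nu=\lfloor n/(2m)\rfloor-1,
$$
and, starting from $\eps_0=1$,
$$
\delta_i=B\eps_i^\omega,\qquad \Delta_i=\delta_i+2\xi,\qquad \eps_{i+1}=10m\delta_i/n+2\xi .
$$
Time is divided into {\it frames} $[k/m,(k+1)/m)$, and frame $k$ belongs to {\it stage} $\lfloor k/M\rfloor$. Each frame produces one {\it record} $(t,y)$, where $y$ is an estimate of $f(t)$.

\medskip
\sep
\noindent{\bf Algorithm 1} Nyquist Ramp Sampling (NRS), in a frame of stage $i$
\vspace{-2mm}\sep
\begin{enumerate}
\item {\it Predict.} If $i=0$, let $\hat f=1/2$. Otherwise choose $\hat f\in\cF$ such that $|\hat f(t)-y|\le\eps_i$ for each of the last $M$ records $(t,y)$.
\item {\it Ramp.} In slot $j=0,1,\ldots,\nu$ of the frame, at time $t$, let $y=\hat f(t)+(3j/\nu-1)\Delta_i$ and select $[y]$. As soon as a packet is lost or $y>1$, store the record $(t,y)$ and end the ramp.
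\item {\it Back off.} In the remaining slots $t$ of the frame, select $[\hat f(t)-\Delta_i]$.
\end{enumerate}
\vspace{-3mm}\sep
\medskip

Step 1 is a convex feasibility problem, whose computational cost we do not study. The next theorem is proved in Appendix \ref{app:up}.

\begin{theorem}\label{th:up}
There is $C=C(m,d)$ such that the following holds for $n\ge20mB$, $\xi\le1/4$ and every $f\in\cF$. NRS is well defined and loses at most one packet per frame. After time $T_0=C\log n\log\log n$, in every slot,
$$
|q(t)-f(t)|\le C\big(n^{-d}+\xi^{\omega}\big).
$$
As a consequence, for all $s\ge T_0$ and all integers $\ell\ge1$:
\begin{equation}\label{eq:up}
R([s,s+\ell))\le m\ell+2+a_2C\ell n\big(n^{-d}+\xi^{\omega}\big).
\end{equation}
\end{theorem}

For $K=\infty$, this shows that the bound $m\ge1+d$ of Theorem \ref{th:trade} is sharp as $\ell$ grows.

\subsection{Pilot-based variant and optimal regret}

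With pilots the ramp is not needed. Fix $m>1$ and $\omega\in(0,1-1/m)$, and apply Lemma \ref{lem:pred} with $\eps=n^{-2/\omega}$ and $M=\lceil B\log(2/\eps)\rceil$. Send a pilot in the first slot of each frame. From frame $M$ on, choose $\hat f\in\cF$ that agrees with the pilots of the previous $M$ frames, and select $[\hat f(t)-Bn^{-2}]$ in the other slots. For $n\ge2m$, no such packet is lost, and each has regret at most $a_2(2Bn^{-2}+1/K)$. The sustained regret is thus at most $m+2/\ell+o(1)$ when $K\ge n^2$.

For NRS, take $m>2$ and $1<d<m-1$. Then $\omega>1/2$, so the last term of \eqref{eq:up} vanishes as $n\to\infty$ when $K\ge n^2$. We now let $m$ decrease to 1 and to 2 respectively, and use Theorems \ref{th:low} and \ref{th:pilot} together with $\bar\rho\le\rho_\ell$.

\begin{corollary}\label{cor:main}
Under Assumptions \ref{as:steep} and \ref{as:band}, let $K\ge n^2$ and fix $\ell\ge1$. As $n\to\infty$,
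$$
2-o(1)\le\inf_{\Pi}\rho_\ell\le2+\frac2\ell+o(1),\qquad
1-o(1)\le\inf_{\Pi'}\rho_\ell\le1+\frac2\ell+o(1).
$$
Moreover $\inf_{\Pi'}\bar\rho=1+o(1)$, and $1-o(1)\le\inf_\Pi\bar\rho\le2+o(1)$.
\end{corollary}

\section{Extension to imperfect channels}\label{sec:ext}

Real error curves have a transition region, and a real SNR is only close to a band-limited function. The following assumption replaces Assumption \ref{as:steep} and allows for both, with a tolerance $\zeta\ge0$.

\begin{assumption}\label{as:tol}
$X(t)=1$ if $q(t)\le\max(f(t)-\zeta,0)$, and $X(t)=0$ if $q(t)>f(t)+\zeta$. In the remaining cases the outcome is arbitrary.
\end{assumption}

\begin{theorem}\label{th:tol}
Under Assumptions \ref{as:band} and \ref{as:tol}, Theorem \ref{th:up} holds for NRS run with $\xi=\zeta+1/K$.
\end{theorem}

Two consequences follow from \eqref{eq:up}. First, suppose that $\xi\le n^{-\kappa}$ with $1<\kappa\le2$. Any $d>1/(\kappa-1)$ makes the last term vanish, so a sustained regret of $\kappa/(\kappa-1)+2/\ell+o(1)$ is achievable. In particular, $n^{\kappa}$ rates suffice for bounded regret per Nyquist interval. Second, for every $\omega<1$, a suitable choice of $m$ and $d$ gives a long-run regret per slot of $O(1/n+\xi^\omega)$, uniformly in $\xi\le1/4$. The cost of imperfections is thus at most nearly linear in their size.

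\section{Conclusion}

On steep Doppler-limited channels with finely spaced rates, rate sampling costs a bounded number of packets per Nyquist interval. For guarantees that hold on every long window, the optimal cost is asymptotically two packets, which is twice the cost of ideal measurements. Whether the average regret of sampling can go below two remains open. By \eqref{eq:low}, an algorithm that achieved this would have to alternate periods of heavy loss with long periods in which its regret is below one packet per Nyquist interval. The optimal constant for $K<n^2$, and the case of several MIMO modes, are not settled here either.

\appendix

\section{Preliminary results}\label{app:pre}

{\bf Notations.} In all proofs, $C$ denotes a constant that may change from line to line. It may depend on the fixed parameters, but not on $n$, $T$, $K$, $\eps$, $\xi$, the channel or the algorithm.

We use two classical facts. The first is Bernstein's inequality \cite{boas}: for $h\in\cB$ and $k\ge0$, $|h^{(k)}(z)|\le\pi^ke^{\pi|{\rm Im}\,z|}$. The second is the remainder bound in Lagrange interpolation. If $h$ is entire, $S$ is a set of $k\ge0$ points, and $D$ is a convex set containing $S$ and $z$, then
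\begin{equation}\label{eq:lag}
|h(z)|\le\sum_{s\in S}|h(s)|\,|L_s(z)|+\frac{\sup_D|h^{(k)}|}{k!}\prod_{s\in S}|z-s|,\qquad
L_s(z)=\prod_{s'\in S\setminus\{s\}}\frac{z-s'}{s-s'} .
\end{equation}

\subsection{Extrapolation}

\begin{lemma}\label{lem:extra}
Fix $\ell\ge1$ and $0<\alpha<d$, and let $n$ be large. If $h\in\cB$ and $|h|\le2n^{-d}$ in at least half of the slots of $[-\ell,0)$, then $|h(z)|\le n^{-d+\alpha}$ for all complex $z$ with $|z|\le5\ell$.
\end{lemma}

\bp Let $k=\lfloor\alpha\log n/(2\log(48e))\rfloor$. Among the given slots, choose $x_1<\cdots<x_k$ with consecutive gaps at least $\ell/(4k)$. Since $|z-x_i|\le6\ell$,
$$
\sum_i|L_{x_i}(z)|\le\sum_i\frac{(24k)^{k-1}}{(i-1)!\,(k-i)!}=\frac{(48k)^{k-1}}{(k-1)!}\le(48e)^k\le n^{\alpha/2}.
$$
The last term of \eqref{eq:lag} is at most $e^{5\pi\ell}(6\pi\ell)^k/k!$, which decays faster than any power of $n$. \ep

\subsection{A distribution on channels}

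For an integer $T\ge1$, let $V$ be the space of real functions in the complex span of $e^{i\pi kt/T}$, $k=-(T-1),-(T-3),\ldots,T-1$. For $p\in V$, the function $|p|$ has period $T$. We identify $p$ with $(p(0),\ldots,p(T-1))\in\RR^T$. This defines a volume and a standard Gaussian measure $\gamma$ on $V$. By Parseval's identity, time shifts are isometries of $V$, so each $p(t)$ is a standard normal variable under $\gamma$.

\v{S}id\'ak's inequality \cite{sidak} states that $\PP[\max_j|Y_j|\le1]\ge\prod_j\PP[|Y_j|\le1]$ for every centred Gaussian vector $Y$. Hence, with probability at least $16^{-T}$, we have $|p(j/4)|\le1$ for all $0\le j<4T$. On this event, Bernstein's inequality gives $\|p\|_\infty\le1+\frac\pi8\|p\|_\infty$. So the set $\cP=\{p\in V:\|p\|_\infty\le2\}$ has $\gamma(\cP)\ge16^{-T}$.

Fix $\beta\in(0,1/2)$. Our random channel is
$$
f=1-\beta(2-p)/4,\qquad p\sim\gamma(\cdot\mid\cP).
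$$
It belongs to $\cF$ and satisfies $f\ge1-\beta$. We identify sets of channels with the corresponding subsets $E$ of $\cP$, and we have
\begin{equation}\label{eq:prior}
\PP[E]\le16^T\gamma(E)\le16^T{\rm vol}(E).
\end{equation}

\subsection{An interpolation determinant}

Write $\langle x\rangle=\min(1,{\rm dist}(x,T\mathbb{Z}))$.

\begin{lemma}\label{lem:det}
Let $T$ be a multiple of $\ell$, and let $z_0<\cdots<z_{T-1}$ have exactly $\ell$ points in each window $I_w$, $w<T/\ell$. The determinant $J$ of the map $p\mapsto(p(z_i))_i$ on $V$ satisfies $|J|\ge C^{-T}\prod_{i<j}\langle z_i-z_j\rangle$.
\end{lemma}

\bp Set $z_{i+T}=z_i+T$ and $\varphi(x)=\log\sin(\pi x/T)$. Note that $|z_i-i|\le\ell$. Vandermonde's formula gives
$$
2\log|J|=\sum_{k=1}^{T-1}\sum_{i=0}^{T-1}\big(\varphi(z_{i+k}-z_i)-\varphi(k)\big).
$$
Let $k'=\min(k,T-k)$. If $k'\ge4\ell$, expand $\varphi$ at $k$. The linear terms cancel, because $\sum_i(z_{i+k}-z_i)=kT$. Also $|\varphi''|\le\pi^2/k'^2$ on $[k-2\ell,k+2\ell]$. So the inner sum is at least $-2\pi^2\ell^2T/k'^2$, and these values of $k$ contribute at least $-CT$ in total. There are at most $8\ell$ other values of $k$. For them, each ratio of sines is at least $\langle z_{i+k}-z_i\rangle/(2\pi\ell)$. Each pair of points occurs twice in the double sum and $\langle\cdot\rangle\le1$, so the claim follows. \ep

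\section{Proofs of Theorems \ref{th:trade} and \ref{th:low}}\label{app:low}

Let $N_w$ be the number of packets lost in $I_w$. Given $d>0$, call the window $I_w$ {\it good} if $w\ge1$ and $|q(t)-f(t)|\le n^{-d}$ in at least three quarters of the slots of $I_{w-1}$. Otherwise call it {\it bad}. Let $b$ be the number of bad windows in $[0,T)$. Both theorems follow from the next result.

\begin{proposition}\label{prop:key}
Fix $\ell$, $\beta$, $d>0$ and $\alpha\in(0,d/3)$. For all large $n$, every multiple $T$ of $\ell$ and every algorithm in $\Pi$, the random channel of Appendix \ref{app:pre} satisfies
$$
\PP\Big[\sum_{w<T/\ell}(N_w-\ell)^++(1+d)\ell b\le(d-3\alpha)T\Big]\le n^{-\alpha T}.
$$
\end{proposition}

\subsection{Proof of Proposition \ref{prop:key}}

By conditioning on its random seed, we may assume that the algorithm is deterministic. Let $\delta=n^{-d+\alpha}$. The {\it type} of a channel consists of its set of bad windows and its counts $(N_w)$. On the event of the proposition, $\sum_wN_w\le(1+d)T$, so at most $C^T$ types are involved. We fix one of them and bound the volume of the set $\cG$ of channels of this type.

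\medskip\noindent
\underline{Step 1: good windows.} Let $I_w$ be good, and let $f,g\in\cG$ give the same outcomes before time $w\ell$. They lead to the same thresholds in $I_{w-1}$, so $h=f-g$ satisfies $|h|\le2n^{-d}$ in at least half of its slots. By Lemma \ref{lem:extra} and Cauchy's estimates,
\begin{equation}\label{eq:tube}
|h^{(k)}(z)|\le k!\,\delta\qquad\hbox{for all }k\ge0\hbox{ and }|z-w\ell|\le4\ell .
\end{equation}

\medskip\noindent
\underline{Step 2: a weighted tree.} Consider the tree whose nodes are the initial segments of the sequences of loss times in $[0,T)$ produced by channels of $\cG$. The {\it class} of a node is the set of channels of $\cG$ that produce this segment. Call a loss {\it tracked} if it is among the first $\ell$ losses of a good window. At each node, the type determines the window of the next loss and whether it is tracked. Along every branch there are at most $T$ tracked losses, and the number $U$ of the others satisfies
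\begin{equation}\label{eq:U}
U\le\sum_w(N_w-\ell)^++\ell b .
\end{equation}

To each node we attach a subset $S$ of its tracked loss times, and numbers $\eta_s>0$ such that $|f(s)-g(s)|\le\eta_s$ for all $s\in S$ and all $f,g$ in its class. Its weight is
$$
\Phi=\prod_{s\in S}\frac{\eta_s}{\delta}\ \prod_{s,s'\in S,\ s<s'}\frac1{\langle s-s'\rangle}.
$$
At the root, $S=\emptyset$ and $\Phi=1$. If the next loss is not tracked, the children inherit $S$ and $(\eta_s)$, and their weights sum to at most $\ell n\Phi$. In Steps 3 and 4 we show that if it is tracked, their weights can be made to sum to at most $C\Phi\log n$.

\medskip\noindent
\underline{Step 3: the precisions of the children are summable.} Suppose that the next loss is tracked and lies in $I_w$. Let $t_0$ be the last loss time of the node if it lies in $I_w$, and $t_0=w\ell-1/n$ otherwise. All channels of the class give the same outcomes up to $t_0$. The set $S'=S\cap(I_{w-1}\cup I_w)$ has at most $2\ell$ points, none larger than $t_0$. With $L_s$ the Lagrange polynomials of $S'$, define
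\begin{equation}\label{eq:W}
W(z)=\sum_{s\in S'}\eta_s|L_s(z)|+\delta\prod_{s\in S'}|z-s| .
\end{equation}
By \eqref{eq:lag} and \eqref{eq:tube}, $|f(z)-g(z)|\le W(z)$ for $f,g$ in the class and $|z-w\ell|\le4\ell$.

We index the children by the time $t$ of the next loss. Let $\cG_t$ be the class of child $t$, and let $\theta(t)$ be the diameter of $\{f(t):f\in\cG_t\}$. We claim that
\begin{equation}\label{eq:kraft}
\sum_t\frac{\theta(t)}{W(t)}\le C\log n .
\end{equation}
Since $1/n\le t-t_0\le\ell$, it suffices to bound by $C$ the sum over the children in $A=[t_0+u,t_0+2u]$, for any $u\in(0,\ell]$.

If $|z-t_0|\le3u$ and $s\le t_0$, then $|z-w\ell|\le4\ell$ and $|z-s|\le3(t_0+u-s)$. Hence $W(z)\le H$, where $H=9^\ell W(t_0+u)$. Fix $g$ in the class of the node. For every $f$ in this class, we have $|f-g|\le H$ on $A$, and Cauchy's estimate gives $|f'-g'|\le H/u$ on $A$. So the function
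$$
F_f(t)=f(t)-g(t)+H(t-t_0)/u
$$
is nondecreasing on $A$, with values in $[0,3H]$.

Now let $t_1<t_2$ be children in $A$, and let $f_1\in\cG_{t_1}$ and $f_2\in\cG_{t_2}$. The algorithm selects the same threshold at time $t_1$ on both channels. The packet is lost on $f_1$ and received on $f_2$, so $f_1(t_1)<f_2(t_1)$. Therefore
$$
F_{f_1}(t_1)<F_{f_2}(t_1)\le F_{f_2}(t_2).
$$
The sets $\{F_f(t):f\in\cG_t\}$ thus lie one after another in $[0,3H]$, and their diameters $\theta(t)$ sum to at most $3H$. As $W(t)\ge W(t_0+u)=9^{-\ell}H$ on $A$, this proves \eqref{eq:kraft}.

\medskip\noindent
\underline{Step 4: updating the weight.} For child $t$, let $\eta_t=\theta(t)+W(t)/n$, which is positive. Consider the largest of the at most $2\ell+1$ terms of $W(t)$ in \eqref{eq:W}, and call its value $\tau$. If it is the last term, add $t$ to $S$. If it is the term of index $s$, replace $s$ by $t$ in $S$. The weight is multiplied, respectively, by
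$$
\frac{\eta_t}{\delta}\prod_{s'\in S}\frac1{\langle t-s'\rangle}
\qquad\hbox{or}\qquad
\frac{\eta_t}{\eta_s}\prod_{s'\in S\setminus\{s\}}\frac{\langle s-s'\rangle}{\langle t-s'\rangle}.
$$
All tracked losses lie in $[\ell,T)$, because $I_0$ is bad. Hence $\langle t-s'\rangle=1$ for $s'\in S\setminus S'$, and $\langle t-s'\rangle\ge|t-s'|/(2\ell)$ for $s'\in S'$. Also $\langle s-s'\rangle\le\min(1,|s-s'|)$. In both cases the factor is therefore at most $(2\ell)^{2\ell}\eta_t/\tau\le C\eta_t/W(t)$. There are at most $\ell n$ children, so by \eqref{eq:kraft} their weights sum to at most $C\Phi\log n$. By induction along the tree,
\begin{equation}\label{eq:leaves}
\sum_{\rm leaves}\Phi\le(C\log n)^T(\ell n)^U .
\end{equation}

\medskip\noindent
\underline{Step 5: the volume of a leaf.} At a leaf, $S$ has at most $\ell$ points per window. We complete it to a set $Z$ with exactly $\ell$ points per window, as follows. Fewer than $\ell$ points cut a window into pieces of which one has length at least 1. We add the midpoint of that piece and repeat. Each added point $z$ satisfies $\langle z-z'\rangle\ge1/2$ for all other $z'\in Z$, and $\langle z-z'\rangle=1$ for all but at most $3\ell$ of them.

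Two channels of the leaf give the same outcomes on $[0,T)$. They differ by at most $\eta_s$ at $s\in S$. By \eqref{eq:tube}, they differ by at most $\delta$ at the added points of good windows. They differ by at most 1 at the $\ell b$ points of bad windows. The corresponding elements of $V$ differ by $4/\beta$ times as much. By Lemma \ref{lem:det}, the class of the leaf has volume at most $C^T\delta^{T-\ell b}\Phi$.

We now sum over the leaves using \eqref{eq:leaves}. By \eqref{eq:U} and the choice of the type, we have $U\le dT$ and $U-(d-\alpha)(T-\ell b)\le-2\alpha T$. Hence ${\rm vol}(\cG)\le(C\log n)^Tn^{-2\alpha T}$. Summing over the types and applying \eqref{eq:prior} completes the proof. \ep

\subsection{Proof of Theorem \ref{th:trade}}

Fix $\alpha\in(0,d/3)$, and a large $n$ for which the hypothesis holds. As $T\to\infty$, uniformly in the channel, $b$ stays bounded and $\sum_w(N_w-\ell)^+\le(m-1)^+T+O(1)$. Proposition \ref{prop:key} then forces $(m-1)^+\ge d-3\alpha$. Letting $\alpha\to0$ gives $m\ge1+d$. \ep

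\subsection{Proof of Theorem \ref{th:low}}

Let $\alpha'=\alpha/10$ and $d=1-\alpha'$. Choose $\beta$ with $r(1-2\beta)\ge1-\alpha'$. For large $n$, each lost packet has regret at least $1-\alpha'$. Suppose that the event in \eqref{eq:low} occurs. Then
$$
\sum_w(N_w-\ell)^+=\sum_w\max(N_w,\ell)-T\le\frac{2-10\alpha'}{1-\alpha'}T-T\le(1-8\alpha')T .
$$
Since $K\ge n$, for large $n$ a slot with $|q(t)-f(t)|>n^{-d}$ has regret at least $a_1n^{-d}/2$. If $I_w$ is bad and $w\ge1$, it follows that $R(I_{w-1})\ge a_1\ell n^{\alpha'}/8$. The total regret is at most $2T$, so $\ell b\le\ell+16Tn^{-\alpha'}/a_1\le\alpha'T$ for large $n$ and $T$. Therefore
$$
\sum_w(N_w-\ell)^++(1+d)\ell b\le(1-6\alpha')T\le(d-3\alpha')T,
$$
and \eqref{eq:low} follows from Proposition \ref{prop:key}, applied with $\alpha'$.

For the consequence, take $\alpha<1/2$, fix $n$ large and $T_0$, and let $Y=\sup_{s\ge T_0}R([s,s+\ell))/\ell$. The sum in \eqref{eq:low} is at most $n(T_0+\ell)+T\max(Y,1)$. So $Y\ge2-2\alpha$ with probability tending to 1 as $T\to\infty$. Hence $\sup_f\EE Y\ge2-2\alpha$ for every $T_0$ and every algorithm. \ep

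\section{Proof of Theorem \ref{th:pilot}}\label{app:pilot}

We use the same random channel, and again assume that the algorithm is deterministic. Fix $\alpha\in(0,1)$. Choose $\beta$ so that, for large $n$, a pilot or a lost packet has regret at least $1-\alpha/2$. If $R([0,T))\le(1-\alpha)T$, the numbers $k_1$ of pilots and $k_2$ of losses in $[0,T)$ satisfy $k_1+k_2\le(1-\alpha/2)T$. Fix such $k_1,k_2$ and the set $\Lambda$ of loss times. There are at most $(nT)^{k_2}/k_2!\le e^Tn^{k_2}$ choices of $\Lambda$. Let $E$ be the set of channels with these data and with regret at most $(1-\alpha)T$.

For $p\sim\gamma$, run the algorithm with true answers to its pilots, but report losses exactly at the times in $\Lambda$. Stop at time $T$, or when it asks for pilot number $k_1+1$. On $E$, this run is the true one. It makes at most $k_1$ adaptive linear measurements of $p$. Given their values, $p$ is standard Gaussian on an affine subspace $A$ of dimension $k\ge T-k_1$, and the run is the same for all $p\in A$.

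Let $h$ be the difference of two channels of $E\cap A$. In a successful slot, each of them exceeds the common threshold by at most $1/K$ plus $1/a_1$ times its regret in that slot. There are at most $T$ other slots. Hence $\sum_{j<nT}|h(j/n)|\le CT$. Bernstein's inequality in $L^1[0,T]$ gives $\|h'\|_1\le\pi\|h\|_1$ \cite{zygmund}. So, for every integer $v\ge1$,
$$
\Big|\frac1v\sum_{j<vT}|h(j/v)|-\|h\|_1\Big|\le\frac\pi v\|h\|_1 .
$$
Taking $v=n$ and then $v=1$, we get $\sum_{j<T}|h(j)|\le CT/n$.

Thus $E\cap A$ has $\ell^1$-diameter at most $CT/n$ in $\RR^T$, and is covered by $C^T$ cubes of side $1/n$. Each cube meets $A$ inside a ball of radius $\sqrt T/n$, whose $k$-dimensional volume is at most $(2\pi eT/k)^{k/2}n^{-k}\le C^Tn^{-k}$. It follows that $\gamma(E)\le C^Tn^{k_1-T}$. Summing over $k_1,k_2,\Lambda$ and using \eqref{eq:prior},
$$
\PP\big[R([0,T))\le(1-\alpha)T\big]\le C^Tn^{-\alpha T/2}.
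$$
For large $n$ this tends to 0 as $T\to\infty$, so $\bar\rho\ge1-\alpha$. \ep

\section{Proof of Lemma \ref{lem:pred}}\label{app:pred}

Fix $\lambda\in(\omega,1-1/m)$, and let
$$
a=\pi(m-1-m\lambda)>0,\qquad k=\lceil\log(1/\eps)\rceil+2,\qquad N=\lceil emk/a\rceil .
$$
We have $N\le M$ if $B$ is large enough. Fix $x\in[0,1/m]$.

\medskip\noindent
\underline{Nodes.} Let $z_j=t_j-x$ for $-N\le j\le-1$, let $z_{-N-1}=-(N+\frac32)/m$, and let $z_j=j/m$ for all other integers $j$. Then $|z_j-j/m|\le1/m$ and $z_{j+1}-z_j\ge1/(2m)$ for all $j$. The entire function
$$
G(z)=\sin(\pi mz)\prod_{j=-N-1}^{-1}\frac{z-z_j}{z-j/m}
$$
has simple zeros exactly at the $z_j$. Euler's product for the sine gives
$$
|G'(z_j)|=\pi m\lim_{v\to\infty}\prod_{0<|i-j|\le v}\frac{m|z_j-z_i|}{|j-i|}.
$$
Each factor is at least $1/2$ and within $2/|i-j|$ of 1, so its logarithm is at most $4/|i-j|$ in absolute value. The factors with $|i-j|\le N+1$ thus contribute $O(\log(2N))$ to the logarithm of the product.

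The other factors contribute $O(1)$. Indeed, if $j\notin[-N-1,-1]$, at most $N+1$ of them differ from 1. If $j\in[-N-1,-1]$, the factors $i=j\pm v$ multiply to $1-(mz_j-j)^2/v^2$. Hence
\begin{equation}\label{eq:G}
(2N)^{-C}\le|G'(z_j)|\le(2N)^C\qquad\hbox{for all }j .
\end{equation}

\medskip\noindent
\underline{Localisation.} Let
$$
g(z)=h(x+z)\Big(\frac{\sin(az/k)}{az/k}\Big)^k .
$$
Then $g(0)=h(x)$, and $|g(z)|\le|h(x+z)|$ on $\RR$. For $|j|>N$ we have $|g(z_j)|\le(N/(e|j|))^k\le\eps N^2/j^2$. Therefore
\begin{equation}\label{eq:g}
\sum_{j<0}|g(z_j)|\le3N\eps,\qquad\sum_{j\ge0}|g(z_j)|\le3N .
\end{equation}

\medskip\noindent
\underline{A Szeg\H{o} filter.} On $[-\pi,\pi]$, let $\chi(u)=(\lambda-1)\log\eps$ if $|u|\le\pi\lambda$, and $\chi(u)=\lambda\log\eps$ otherwise. This function has mean zero. So the outer function
$$
\Omega(y)=\exp\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{iu}+y}{e^{iu}-y}\chi(u)\,du\Big)
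$$
is bounded and holomorphic in the unit disc, with $\Omega(0)=1$ and $|\Omega(e^{iu})|=e^{\chi(u)}$ almost everywhere. Define
$$
\Psi(z)=\frac1{2\pi}\int_{-\pi\lambda}^{\pi\lambda}\Omega(e^{iu})e^{imuz}\,du .
$$
For $z=j/m$ with $j\ge0$, the same integral over $[-\pi,\pi]$ equals ${\bf 1}\{j=0\}$. Hence
\begin{equation}\label{eq:Psi}
|\Psi(z)|\le\eps^{\lambda-1}e^{\pi m\lambda|{\rm Im}\,z|},\qquad
|\Psi(z_j)-{\bf 1}\{j=0\}|\le\eps^\lambda\quad(j\ge0).
\end{equation}

\medskip\noindent
\underline{Conclusion.} Since $\pi+a+\pi m\lambda=\pi m$ and $k\ge2$, we have $|g\Psi|=O(|z|^{-2}e^{\pi m|{\rm Im}\,z|})$ as $|z|\to\infty$. On the circles $|z|=(v+\frac12)/m$, with $v$ a large integer, $|G|$ is at least a constant times $e^{\pi m|{\rm Im}\,z|}$. The residue theorem applied to $g\Psi/G$ gives
$$
\sum_j\frac{g(z_j)\Psi(z_j)}{G'(z_j)}=0 .
$$
With \eqref{eq:G}, \eqref{eq:g} and \eqref{eq:Psi}, we obtain $|h(x)|\le(2N)^C\eps^\lambda$. As $N\le C\log(2/\eps)$, this shows that $|h|\le C\eps^{\lambda'}$ on $[0,1/m]$, for any fixed $\lambda'\in(\omega,\lambda)$.

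To bound $h'$, fix an integer $v\ge2$, and consider a subinterval of $[0,1/m]$ of length $u=\eps^{\lambda'/v}/m$. On it, $h$ and $h'$ are within $Cu^v$ and $Cu^{v-1}$ of a Taylor polynomial of degree $v-1$ and of its derivative. Markov's inequality for this polynomial gives $|h'|\le C(\eps^{\lambda'}/u+u^{v-1})\le C\eps^{\lambda'(1-1/v)}$. It remains to take $v$ large. \ep

\section{Proofs of Theorems \ref{th:up} and \ref{th:tol}}\label{app:up}

We work under Assumption \ref{as:tol} with $\xi=\zeta+1/K$. Theorem \ref{th:up} is the case $\zeta=0$.

\medskip\noindent
\underline{The sequence $(\eps_i)$.} We have $\eps_{i+1}=\Gamma(\eps_i)$, where $\Gamma(\eps)=10mB\eps^\omega/n+2\xi$ is increasing. Also $\Gamma(1)\le1$ and $\Gamma(n^{-1-d})\ge n^{-1-d}$. So $(\eps_i)$ is nonincreasing and converges to a fixed point $\eps_*$, which satisfies
$$
n^{-1-d}\le\eps_*\le\max\big((20mB/n)^{1+d},4\xi\big).
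$$
In particular $M\ge B\log(2/\eps_i)$ for all $i$. Since $\Gamma(c\eps_*)\le c^\omega\eps_*$ for $c\ge1$, we have $\eps_i/\eps_*\le n^{(1+d)\omega^i}$. After $C\log\log n$ stages, that is, after time $C\log n\log\log n$, we thus have $\eps_i\le2\eps_*$ and $\Delta_i\le C(n^{-d}+\xi^\omega)$.

\medskip\noindent
\underline{Accuracy of the records.} We show by induction over frames that a frame of stage $i$ produces, in its first half, a record $(t,y)$ with $|f(t)-y|\le\eps_{i+1}$.

If $i\ge1$, the last $M$ records come from stages $i-1$ and $i$, and have error at most $\eps_i$. So $f$ itself is feasible in Step 1. Lemma \ref{lem:pred}, applied to a translate of $h=f-\hat f$, gives
\begin{equation}\label{eq:h}
|h|\le\delta_i\quad\hbox{and}\quad|h'|\le\delta_i\qquad\hbox{on the frame.}
\end{equation}
If $i=0$, \eqref{eq:h} holds because $\delta_0=B\ge\pi$.

By \eqref{eq:h}, $\hat f-\Delta_i\le f-2\xi$. So the ramp does not end in slot 0, and all packets of Step 3 are received. In slot $\nu$ we would have $y>f(t)+\xi$. Then either $y>1$, or $[y]>f(t)+\zeta$ and the packet is lost. The ramp therefore ends in some slot $j\in\{1,\ldots,\nu\}$, which lies in the first half of the frame. At most one packet is lost in the frame.

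Let $(t,y)$ be the record, and let $y^-$ be the value of $y$ in the previous slot $t^-=t-1/n$. Since the ramp ends at $t$, we have $f(t)\le y+\zeta$. Since it did not end at $t^-$, we have $y^-\le1$ and $f(t^-)\ge[y^-]-\zeta\ge y^--\xi$. Using \eqref{eq:h},
$$
f(t)-y=\big(f(t^-)-y^-\big)+\big(h(t)-h(t^-)\big)-\frac{3\Delta_i}{\nu}\ge-\xi-\frac{\delta_i}n-\frac{3\Delta_i}\nu .
$$
As $n\ge20mB\ge60m$, we have $\nu\ge n/(3m)$ and $3\Delta_i/\nu\le9m\delta_i/n+\xi$. Hence $|f(t)-y|\le10m\delta_i/n+2\xi=\eps_{i+1}$, which completes the induction.

\medskip\noindent
\underline{Regret.} In every slot of stage $i$, $|q(t)-f(t)|\le\delta_i+2\Delta_i+1/K\le3\Delta_i$. This gives the accuracy bound. An interval of length $\ell$ meets at most $m\ell+2$ frames. Each lost packet has regret at most 1, and each other slot has regret at most $a_2|q(t)-f(t)|$. This proves \eqref{eq:up}. \ep

\end{document}
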